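# Pairwise Comparisons, Denoised Moments and Polynomial-Time Learning for Piecewise Affine Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the computational cost of learning a piecewise affine system with $k$ unknown modes and $k$ unknown convex regions from noisy, dependent data. The best published regret bound, $\mathrm{poly}\cdot T^{35/36}$, relies on an oracle for an NP-hard optimization problem. We remove the oracle. When the noise is independent of the state, a kernel algorithm attains expected regret $\mathrm{poly}\cdot T^{1-1/(8k-8)}$. Its running time is polynomial in all parameters if the noise law is known or Gaussian, and polynomial for each fixed $k$ otherwise. The same algorithm learns max-affine functions under arbitrary bounded covariates, and identifies the modes of a stable switched system from one trajectory. Two statistical query lower bounds show that the form $1-\Theta(1/k)$ of the exponent cannot be improved, and that state-dependent noise makes four modes intractable.

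## 1. Introduction

**Motivation.** Piecewise affine (PWA) systems are a standard model for contact, saturation and switching. If the regions are known, least squares recovers the dynamics. If the active mode is revealed, linear classification recovers the regions. When neither is available, the usual algorithms alternate between the two tasks and may stop at a poor local optimum. Block, Simchowitz and Tedrake (2023) showed that slight randomness in the state makes online prediction statistically tractable. Their algorithm assumes an oracle that returns a nearly best PWA fit to the data. This leaves open whether any efficient algorithm can learn these systems.

**Related work.** Block et al. (2023) assume separated modes, directionally smooth covariates, and regions given by an argmax of affine scores. Their regret is $\mathrm{poly}\cdot T^{35/36}$ with high probability. Fitting a PWA model is NP-hard, and the known exact algorithms are exponential in the dimension (Lauer, 2015).

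Efficient global guarantees for related models need Gaussian covariates. Examples are max-affine regression (Ghosh et al., 2022) and noiseless ReLU networks (Chen, Klivans and Meka, 2021). Polynomial approximation allows more general covariates and agnostic labels, but the inverse accuracy then enters the exponent of the running time (Goel et al., 2017; Chandrasekaran et al., 2024). Recent work on switched dynamics treats modes drawn independently of the state (Wang and Tyagi, 2026), or fits the switching geometry and the vector field in separate stages (Murari et al., 2026).

Our method combines several known ideas.

- Vidal et al. (2003) eliminate the mode label by multiplying the $k$ residuals.
- Noise can be removed from the resulting moments by a triangular change of basis (Hojjatinia, Lagoa and Dabbene, 2020; Wu and Yang, 2020).
- Henrion, Korda and Lasserre (2023) represent discontinuous functions as $\arg\min_z p(x,z)$ for a polynomial $p$, which they fit to point evaluations. This is the closest precedent for our representation.
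- We replace that score by a skew-symmetric comparison and predict with its *von Neumann winner* (Dudík et al., 2015). The analysis uses the potential argument of Blackwell (1956) and of the structured perceptron (Collins, 2002).

The main new ingredient is Lemma 6. It gives a comparison of degree $O(k)$ in which the true output beats or ties every real number.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\bar x=(x,1)$. The letter $C$ denotes an absolute constant that may change between occurrences. Throughout, $k,T\ge2$.

### 1.1 Problem Statement

Let $\mathcal R_1,\dots,\mathcal R_k$ be nonempty convex Borel sets that partition $\mathbb R^d$. Define $f:\mathbb R^d\to\mathbb R^m$ by
$$f(x)=\Theta_j\bar x\quad\text{for }x\in\mathcal R_j,\qquad \Theta_j=[A_j\ \ b_j].$$
The map $f$ need not be continuous. In round $t$ the learner sees $x_t$, predicts $\hat y_t$, and then sees $y_t=f(x_t)+e_t$. The covariate $x_t$ may depend on the whole past. We use three assumptions.

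**(A1) Scale and gap.** $\|\Theta_j\|\le R$ for all $j$, and $\|\Theta_i-\Theta_j\|\ge\Delta$ for $i\ne j$.

**(A2) Directional smoothness.** Given the learner's random seed, $\mathbb P(|\langle u,x_t\rangle-a|\le r)\le r/\sigma$ for all $t$, unit $u$, $a\in\mathbb R$ and $r>0$.

**(A3) Noise.** The $e_t$ have a common centered law, and $e_t$ is independent of $x_t$ and the past. Moreover, $\mathbb E\exp(|\langle u,e_t\rangle|/\nu)\le2$ for every unit $u$.

Fix $B\ge\max(1,\sigma)$, put $S=RB+\nu$, and define
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\mathbf 1\{\|\bar x_t\|\le B\}\,\|\hat y_t-f(x_t)\|^2 .$$
If $\|\bar x_t\|\le B$ always holds, this is the expected square-loss regret against $f$. The learner knows $k,T,B,R$ and $\nu$.

Our regions are more general than those of Block et al., and (A2) is weaker than their conditional version. Assumption (A3) is stronger than theirs in one respect: they allow the noise law to depend on the state. They also allow small corruptions, which we do not treat. We ask:

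- Is sublinear regret possible in polynomial time, without an optimization oracle?
- How must the cost grow with the number of modes?
- Can the independence in (A3) be dropped?

### 1.2 Contribution and Main Results

- **No oracle is needed.** Under (A1)–(A3), Theorem 7 gives
$$\mathrm{Reg}_T\le Ck^4m^{3/2}\,\frac{BS^3}{\sigma\Delta}\;T^{1-\frac1{8k-8}} .$$
The running time is $\mathrm{poly}(d,m,k,T)$ for a known noise law and for Gaussian noise of unknown covariance. It is $\mathrm{poly}(d,m)\,T^{O(k)}$ for an unknown law. To our knowledge, this is the first polynomial-time guarantee in this setting. The exponent is below $35/36$ for $k\le5$. For generic systems it improves to $11/12+\epsilon$ for every $k$, with an instance-dependent constant (Corollary 8).

- **Max-affine regression needs neither (A2) nor a gap.** With known or Gaussian noise, error $\epsilon$ is reached in time $\mathrm{poly}(d)\,(k/\epsilon)^{O(k)}$ under any covariate distribution on the unit ball (Theorem 5).

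- **One trajectory suffices.** For a stable switched system with Gaussian noise, we predict the next state and recover the active system matrix at most times (Corollary 9).

- **The restrictions are necessary for statistical query algorithms.** They need $d^{\Omega(k)}$ resources under (A1)–(A3). If the noise law may depend on the mode, they need superpolynomial resources already for $k=4$ (Theorem 11).

**Outline of paper.** Section 2 develops the algorithm for scalar outputs and ends with max-affine regression. Section 3 treats discontinuous maps and applies the result to a single trajectory. Section 4 proves the lower bounds.

## 2. From Pairwise Comparisons to Regret via a Symmetric Game

### 2.1 Preliminaries

This section concerns a normalized scalar problem. Let $\mathcal G_t$ contain everything that precedes the noise of round $t$. The covariate $\xi_t\in\mathbb R^{d+1}$ and the clean output $z_t$ are $\mathcal G_t$-measurable, with $\|\xi_t\|\le1$ and $|z_t|\le1$. The learner sees $\xi_t$, predicts $\hat z_t$, and sees $\tilde z_t=z_t+\varepsilon_t$. The noise $\varepsilon_t$ is independent of $\mathcal G_t$ and has a fixed centered law with $\mathbb Ee^{|\varepsilon|}\le2$.

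Rounds may be skipped by a $\mathcal G_t$-measurable rule. A skipped round causes no update and is omitted from all sums.

Put $n=2k$ and $\phi(z)=(1,z,\dots,z^n)^\top$. For $c\in\mathbb R^n$, set $c_0=1$ and define the lower triangular matrix
$$L(c)_{li}=\frac{l!}{i!}\,c_{l-i},\qquad 0\le i\le l\le n .$$
Let $c^*_l=\mathbb E\varepsilon^l/l!$. Since $\sum_{l\ge1}\mathbb E|\varepsilon|^l/l!\le1$, we have $c^*\in[-1,1]^n$. The binomial theorem gives
$$\mathbb E\phi(z+\varepsilon)=L(c^*)\phi(z).$$
Call $c\in[-1,1]^n$ *accurate* if $\|c-c^*\|_\infty\le T^{-1/2}$.

**Lemma 1.** *If $c$ is accurate and $|z|\le1$, then $h=L(c)^{-1}\phi(z+\varepsilon)$ satisfies*
$$(\mathbb E\|h\|^2)^{1/2}\le(Ck)^{4k},\qquad \|\mathbb Eh-\phi(z)\|\le(Ck)^{4k}T^{-1/2}.$$

*Proof.* The matrix $L(c)$ is a Toeplitz matrix conjugated by $\mathrm{diag}(l!)$. Hence $L(c)^{-1}=L(c')$, where $c'_0=1$ and $c'_l=-\sum_{i=1}^lc_ic'_{l-i}$. Induction gives $|c'_l|\le2^l$, so
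$$\|L(c)^{-1}\|\le(n+1)2^nn!\le(Ck)^{2k}.$$
The first claim follows because
$$\mathbb E\|\phi(z+\varepsilon)\|^2\le(n+1)\,\mathbb E(1+|\varepsilon|)^{2n}\le2e(n+1)(2n)!\le(Ck)^{4k}.$$
For the second, write $\mathbb Eh-\phi(z)=L(c)^{-1}(L(c^*)-L(c))\phi(z)$ and use $\|L(c^*)-L(c)\|\le(n+1)\,n!\,T^{-1/2}$. ∎

**Definition 2.** A *term* is a function
$$z^i(z')^j\prod_{l=1}^r\langle v_l,\xi\rangle,\qquad 0\le i,j\le2k,\quad 0\le r\le4k,\quad\|v_l\|\le1 .$$
A *comparator of size $M$* is a linear combination $\Gamma(\xi;z,z')$ of terms whose absolute coefficients sum to at most $M$, and which satisfies $\Gamma(\xi;z,z')=-\Gamma(\xi;z',z)$.

We read $\Gamma(\xi;z,z')$ as the advantage of the answer $z$ over the answer $z'$.

### 2.2 The Algorithm and Its Potential

Fix $c\in[-1,1]^n$ and let $K(\xi,\xi')=\sum_{r=0}^{4k}\langle\xi,\xi'\rangle^r$. Round $t$ has three steps.

1. Form the skew-symmetric $(n+1)\times(n+1)$ matrix
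$$G_t=\sum_{s<t}K(\xi_s,\xi_t)\,(h_sp_s^\top-p_sh_s^\top).$$
2. Find a finitely supported probability measure $\mu_t$ on $[-1,1]$ such that $p_t=\int\phi\,d\mu_t$ satisfies
$$\phi(z)^\top G_tp_t\le\|G_t\|_F/\sqrt T\qquad\text{for all }z\in[-1,1].\tag{1}$$
3. Predict $\hat z_t=\int z\,\mu_t(dz)$. After seeing $\tilde z_t$, store $h_t=L(c)^{-1}\phi(\tilde z_t)$.

Step 2 is always feasible. The payoff $\phi(z)^\top G_t\phi(z')$ is skew-symmetric, so on any finite grid it defines a zero-sum game of value zero. The payoff is bounded by $(n+1)\|G_t\|_F$ and is $n(n+1)\|G_t\|_F$-Lipschitz in $z$. A grid of $O(k^2\sqrt T)$ points and $O(k^2T\log(kT))$ steps of multiplicative weights (Freund and Schapire, 1999) therefore give (1). The algorithm is deterministic and uses $\mathrm{poly}(d,k,T)$ arithmetic operations.

**Theorem 3.** *If $c$ is accurate, then every fixed comparator $\Gamma$ of size $M$ satisfies*
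$$\mathbb E\sum_{t\le T}\int\Gamma(\xi_t;z_t,z)\,\mu_t(dz)\le M(Ck)^{4k}\sqrt T .$$

*Proof.* Let $\Psi(\xi)=(\xi^{\otimes r})_{r=0}^{4k}$. Then $\langle\Psi(\xi),\Psi(\xi')\rangle=K(\xi,\xi')$ and $\|\Psi(\xi_t)\|^2\le4k+1$. Each term is the inner product of $\Psi(\xi)\otimes\phi(z)\phi(z')^\top$ with a tensor of norm at most one. Hence
$$\Gamma(\xi;z,z')=\langle W,\Psi(\xi)\otimes\phi(z)\phi(z')^\top\rangle\qquad\text{for some }W\text{ with }\|W\|\le M .$$

Put $g_t=\Psi(\xi_t)\otimes(h_tp_t^\top-p_th_t^\top)$. Let $\bar g_t$ be the same tensor with $\phi(z_t)$ in place of $h_t$. Both are zero in skipped rounds. By Lemma 1 and $\|p_t\|^2\le n+1$, there is $H=(Ck)^{4k}\ge2\sqrt{4k+1}$ such that
$$\mathbb E[\|g_t\|^2\mid\mathcal G_t]\le H^2,\qquad\|\mathbb E[g_t\mid\mathcal G_t]-\bar g_t\|\le H/\sqrt T.\tag{2}$$

Let $V_t=\sum_{s\le t}g_s$. The matrix $G_t$ is the contraction of $V_{t-1}$ with $\Psi(\xi_t)$, so $\|G_t\|_F\le\sqrt{4k+1}\,\|V_{t-1}\|$. In a round that is not skipped, skew-symmetry and (1) give
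$$\langle V_{t-1},\bar g_t\rangle=2\phi(z_t)^\top G_tp_t\le H\|V_{t-1}\|/\sqrt T .$$
Together with (2), this yields
$$\mathbb E\|V_t\|^2\le\mathbb E\|V_{t-1}\|^2+\frac{4H}{\sqrt T}\,\mathbb E\|V_{t-1}\|+H^2\le\Big(1+\frac1T\Big)\mathbb E\|V_{t-1}\|^2+5H^2 .$$
Thus $\mathbb E\|V_T\|^2\le5eH^2T\le16H^2T$.

Since $\Gamma$ is skew-symmetric, $\langle W,\bar g_t\rangle=2\int\Gamma(\xi_t;z_t,z)\,\mu_t(dz)$. Using (2) again,
$$\mathbb E\sum_t\langle W,\bar g_t\rangle\le\mathbb E\langle W,V_T\rangle+MH\sqrt T\le5MH\sqrt T.\qquad∎$$

The algorithm does not depend on $\Gamma$. To bound its loss, it is enough to exhibit a comparator in which the truth has an advantage over wrong answers.

### 2.3 Unknown Noise Laws

Let $\mathcal C\subset[-1,1]^n$ be a finite list that contains an accurate vector. We use three lists.

- If the first $2k$ noise moments are known, one entry suffices.
- If the noise is Gaussian with unknown variance $v$, then $v\le2$, the odd coefficients vanish, and $c^*_{2l}=(v/2)^l/l!$. These are 1-Lipschitz in $v$, so $O(\sqrt T)$ entries suffice.
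- For an arbitrary law, a uniform grid with $(\lceil\sqrt T\rceil+1)^{2k}$ entries suffices.

Run one copy of the algorithm for each $c\in\mathcal C$, and call its prediction $\hat z^c_t$. Predict $\hat z_t=\sum_c\pi_t^c\hat z_t^c$, where
$$\pi_t^c\propto\exp\Big(-\eta\sum_{s<t}(\hat z^c_s-\tilde z_s)^2\Big),\qquad\eta=\frac1{2\sqrt T}.$$
We call this the *scalar learner*. It takes time $|\mathcal C|\,\mathrm{poly}(d,k,T)$.

**Lemma 4.** *For each of the three lists and every $c\in\mathcal C$,*
$$\mathbb E\sum_t(\hat z_t-z_t)^2\le\mathbb E\sum_t(\hat z^c_t-z_t)^2+CkT^{3/4}.$$

*Proof.* Put $\ell_t^c=(\hat z_t^c-z_t)^2\in[0,4]$. The observed loss equals $\ell^c_t-2\hat z_t^c\varepsilon_t$ plus a quantity that does not depend on $c$. Define
$$\Phi_t=\log\sum_c\exp\Big(-\eta\sum_{s\le t}(\ell_s^c-2\hat z_s^c\varepsilon_s)\Big).$$
For $|\lambda|\le1$, expanding the exponential gives $\mathbb Ee^{\lambda\varepsilon}\le1+\lambda^2$. By Jensen's inequality and Hoeffding's lemma,
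$$\mathbb E[\Phi_t-\Phi_{t-1}\mid\mathcal G_t]\le\log\sum_c\pi_t^ce^{-\eta\ell^c_t}+4\eta^2\le-\eta\sum_c\pi^c_t\ell^c_t+6\eta^2 .$$
Also $\Phi_0=\log|\mathcal C|$ and $\mathbb E\Phi_T\ge-\eta\,\mathbb E\sum_t\ell^c_t$. By convexity of the square, the excess loss is at most $\eta^{-1}\log|\mathcal C|+6\eta T\le CkT^{3/4}$. ∎

### 2.4 Max-Affine Regression under Arbitrary Covariates

**Theorem 5.** *Suppose $z_t=\max_{j\le k}\langle\theta_j,\xi_t\rangle$ with $\|\theta_j\|\le1$. For any adaptively chosen covariates in the unit ball, the scalar learner satisfies*
$$\mathbb E\sum_t(\hat z_t-z_t)^2\le Ck^2\,T^{1-1/(4k)} .$$

*Proof.* Let $P(z)=\prod_j(z-\langle\theta_j,\xi\rangle)^2$. For $0<\gamma\le1$, take
$$\Gamma(\xi;z,z')=z-z'+2\gamma^{1-2k}\big(P(z')-P(z)\big).$$
This comparator has size $6\cdot4^k\gamma^{1-2k}$. At $\xi=\xi_t$ we have $P(z_t)=0$. Put $r=|z-z_t|$.

- If $z\le z_t$, then $\Gamma(\xi_t;z_t,z)\ge r$.
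- If $z>z_t$, then $P(z)\ge r^{2k}$. Hence $\Gamma(\xi_t;z_t,z)\ge-r+2r(r/\gamma)^{2k-1}\ge r-2\gamma$.

For an accurate $c$, Theorem 3 and Jensen's inequality now give
$$\mathbb E\sum_t|\hat z^c_t-z_t|\le2\gamma T+(Ck)^{4k}\gamma^{1-2k}\sqrt T .$$
Choose $\gamma=(Ck)^2T^{-1/(4k)}$, so that the right side equals $3\gamma T$. If this $\gamma$ exceeds one, the bound $3\gamma T$ holds trivially. The squared error is at most twice the absolute error, and Lemma 4 completes the proof. ∎

For i.i.d. data, the average of the $T$ prediction functions has mean squared error at most $Ck^2T^{-1/(4k)}$, by convexity. So $(k/\epsilon)^{O(k)}$ samples suffice for error $\epsilon$.

## 3. Learning Discontinuous Dynamics: The Case of Convex Partitions

For a discontinuous map, the order of the candidate values does not reveal the active mode. The comparator must therefore encode the regions.

Two disjoint nonempty convex subsets of $\mathbb R^d$ can be weakly separated by a hyperplane. For $i\ne j$, choose unit vectors $w_{ij}=-w_{ji}\in\mathbb R^{d+1}$, with nonzero linear part, such that
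$$\langle w_{ij},\bar x\rangle\ge0\qquad\text{for all }x\in\mathcal R_i .$$
Let $\xi=\bar x/B$. Given vectors $\theta_j$ with $\|\theta_j\|\le1$, write $a_j=\langle\theta_j,\xi\rangle$ and define
$$\kappa(\xi)=\min_{i\ne j}\ |\langle w_{ij},\xi\rangle|\prod_{l\ne i}(a_i-a_l)^2\prod_{l\ne i,j}(a_j-a_l)^2 .\tag{3}$$
This quantity is small only near a separating hyperplane or where two modes nearly agree.

**Lemma 6.** *There is a comparator $\Gamma$ of size $k^216^{k-1}$ such that, for all $i$, all $x\in\mathcal R_i$ and all $z\in\mathbb R$,*
$$\Gamma(\xi;a_i,z)\ge4^{2-k}\,\kappa(\xi)\,(z-a_i)^2 .$$

*Proof.* Let $q_i(z)=\prod_{l\ne i}(z-a_l)^2$ and
$$\Gamma(\xi;z,z')=\sum_{i\ne j}\langle w_{ij},\xi\rangle\,q_i(z)\,q_j(z').$$
It is skew-symmetric because $w_{ji}=-w_{ij}$. Each summand expands into $16^{k-1}$ terms with coefficients $\pm1$. These terms have degree at most $2k-2$ in each of $z$ and $z'$, and at most $4k-3$ in $\xi$.

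Let $x\in\mathcal R_i$. Since $q_l(a_i)=0$ for $l\ne i$,
$$\Gamma(\xi;a_i,z)=q_i(a_i)\,(z-a_i)^2\sum_{j\ne i}\langle w_{ij},\xi\rangle\prod_{l\ne i,j}(z-a_l)^2 .$$
Every summand is nonnegative. Keep only the index $j\ne i$ for which $a_j$ is closest to $z$. For $l\ne i,j$, the triangle inequality gives $|z-a_l|\ge|a_j-a_l|/2$. The claim follows from (3). ∎

Suppose now that $z_t=\langle\theta_j,\xi_t\rangle$ whenever $x_t\in\mathcal R_j$, and that rounds with $\|\bar x_t\|>B$ are skipped. The comparator of Lemma 6 is nonnegative in every round. So Theorem 3 and Jensen's inequality bound the loss of an accurate copy in the rounds with $\kappa(\xi_t)\ge\lambda$. Each other round costs at most 4. With Lemma 4 we obtain, for every $\lambda>0$,
$$\mathbb E\sum_t(\hat z_t-z_t)^2\le\frac{\Lambda}{\lambda}+4\sum_{t=1}^T\mathbb P\big(\kappa(\xi_t)<\lambda,\ \|\bar x_t\|\le B\big)+CkT^{3/4},\tag{4}$$
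where $\Lambda=(Ck)^{4k}\sqrt T$. This inequality uses neither smoothness nor a gap.

### 3.1 Regret under Directional Smoothness

The full algorithm draws a uniformly random orthonormal basis $u_1,\dots,u_m$ of $\mathbb R^m$. This is its only random seed. For each $l$ it runs a scalar learner on covariates $\xi_t=\bar x_t/B$ and labels $\langle u_l,y_t\rangle/S$. It predicts $\hat y_t=S\sum_l\hat z_t^{(l)}u_l$. If $\|\bar x_t\|>B$, it predicts zero and skips the round.

**Theorem 7.** *Under (A1)–(A3),*
$$\mathrm{Reg}_T\le Ck^4m^{3/2}\,\frac{BS^3}{\sigma\Delta}\;T^{1-\frac1{8k-8}} .$$
*The running time is $\mathrm{poly}(d,m,k,T)$ if the noise is Gaussian or if the first $2k$ moments of its projections are given. Otherwise it is $\mathrm{poly}(d,m)\,T^{O(k)}$.*

*Proof.* The running times follow from Section 2.3. Condition on the basis and fix one of its vectors $u$. The corresponding scalar problem has $\theta_j=B\Theta_j^\top u/S$ and noise $\langle u,e_t\rangle/S$. It satisfies the normalizations of Section 2.1.

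*Step 1: small balls.* We claim that for every nonzero $v\in\mathbb R^{d+1}$ and $\gamma>0$,
$$\mathbb P\big(|\langle v,\xi_t\rangle|\le\gamma,\ \|\bar x_t\|\le B\big)\le\frac{2B^2\gamma}{\sigma\|v\|}.\tag{5}$$
By scaling, assume $\|v\|=1$. Let $v'$ consist of the first $d$ coordinates of $v$, and put $r=B\gamma$. If $r>1/2$, the right side exceeds one because $B\ge\sigma$. If $r\le1/2$ and some $x$ lies in the event, then
$$1=\|v\|\le\|(v',-\langle v',x\rangle)\|+r\le B\|v'\|+\tfrac12 .$$
So $\|v'\|\ge1/(2B)$, and (A2) bounds the probability by $2Br/\sigma$. This proves (5).

*Step 2: one direction.* Let $u_{ij}$ be a top left singular vector of $\Theta_i-\Theta_j$. Then
$$\frac{B\Delta}{S}\,|\langle u,u_{ij}\rangle|\le\|\theta_i-\theta_j\|\le2 .$$
Put $q=4k-4$. Each product in (3) has $q-1$ linear factors, counted with multiplicity. So $\kappa(\xi)<\gamma^{q-1}$ forces some $|\langle w_{ij},\xi\rangle|$ or some $|a_i-a_j|$ to be less than $\gamma$. By (5) and a union bound,
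$$\mathbb P\big(\kappa(\xi_t)<\gamma^{q-1},\ \|\bar x_t\|\le B\big)\le\gamma D_u,\qquad D_u=\frac{6BS}{\sigma\Delta}\sum_{i<j}\frac1{|\langle u,u_{ij}\rangle|}.$$
Apply (4) with $\lambda=\gamma^{q-1}$ and $\gamma=(\Lambda/(D_uT))^{1/q}$. Since $\Lambda^{1/q}\le CkT^{1/(2q)}$, the scalar loss is at most
$$5\Lambda^{1/q}(D_uT)^{1-1/q}+CkT^{3/4}\le CkD_u^{1-1/q}\,T^{1-1/(2q)}+CkT^{3/4}.$$

*Step 3: averaging over the basis.* A uniform unit vector satisfies $\mathbb P(|\langle u,u_{ij}\rangle|\le r)\le r\sqrt m$. Therefore $\mathbb E|\langle u,u_{ij}\rangle|^{-(1-1/q)}\le q\sqrt m$. Also $BS/(\sigma\Delta)\ge1/2$, because $B\ge\sigma$ and $S\ge R\ge\Delta/2$. Subadditivity of $s\mapsto s^{1-1/q}$ gives
$$\mathbb ED_u^{1-1/q}\le Ck^3\sqrt m\,\frac{BS}{\sigma\Delta}.$$
Sum over the $m$ directions and multiply by $S^2$. The $T^{3/4}$ terms are absorbed, since $1-1/(2q)\ge7/8$. ∎

The exponent depends on $k$ because many modes may agree on a single hyperplane. This does not happen for generic matrices when $d\ge k-1$.

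**Corollary 8.** *In addition to (A1)–(A3), suppose that, given the seed, the $x_t$ have uniformly bounded densities. Suppose also that $A_1^\top u,\dots,A_k^\top u$ are affinely independent for some $u$. Then, for every $\epsilon>0$ and almost every basis, the regret conditional on the basis is $O(T^{11/12+\epsilon})$. The constant depends on the instance, the basis and $\epsilon$.*

*Proof.* Affine independence is the non-vanishing of a homogeneous polynomial in $u$, so it holds for almost every unit $u$. For such $u$, each affine map $x\mapsto(a_i-a_l)_{l\ne i}$ is onto $\mathbb R^{k-1}$. It sends the law of $x_t$, restricted to $\|\bar x_t\|\le B$, to a measure with bounded density and bounded support. The same is true of any subset of its coordinates, and of $x\mapsto\langle w_{ij},\xi\rangle$.

Fix $s\in(0,1)$. On the event $\|\bar x_t\|\le B$, each of
$$|\langle w_{ij},\xi_t\rangle|^{-s},\qquad\prod_{l\ne i}|a_i-a_l|^{-s},\qquad\prod_{l\ne i,j}|a_j-a_l|^{-s}$$
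therefore has an integral bounded uniformly in $t$. Hölder's inequality with exponents $5,\frac52,\frac52$, summed over $i\ne j$, gives the same for $\kappa(\xi_t)^{-s/5}$. Hence the probabilities in (4) are $O(\lambda^{s/5})$. Take $\lambda=T^{-5/12}$ and $s$ close to one. ∎

### 3.2 Application to a Single Trajectory of a Switched System

**Model specifications.** Let $m=d$, $x_0=0$, and
$$x_{t+1}=f(x_t)+e_t,\qquad e_t\ \text{i.i.d. }\mathcal N(0,\Sigma),\qquad\sigma^2I\preceq\Sigma\preceq(\nu/2)^2I .$$
The covariance $\Sigma$ is unknown, and $f$ satisfies (A1). Assumptions (A2) and (A3) hold for $t\ge1$.

To control the unbounded state we use the exponential Lyapunov condition of Naeem and Pajic (2022); see also Bolley and Villani (2005). For known $\alpha>0$, $K_0\ge1$ and $\vartheta\in[0,1)$, assume
$$\mathbb E\big[e^{\alpha\|x_{t+1}\|^2}\mid x_t\big]\le K_0\,e^{\vartheta\alpha\|x_t\|^2}.\tag{6}$$
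For example, suppose the matrices of all unbounded regions are strict contractions. Then $\|f(x)\|^2\le\beta\|x\|^2+b_0$ for some $\beta\in[0,1)$ and $b_0\ge0$. The Gaussian integral gives (6) with
$$\alpha=\frac{1-\beta}{\nu^2},\qquad\vartheta=\frac{2\beta}{1+\beta},\qquad K_0=2^{d/2}e^{2\alpha b_0}.$$

Set
$$B^2=1+\nu^2+\frac2\alpha\Big(\frac{\log K_0}{1-\vartheta}+\log T\Big).$$
Run one copy of the full algorithm on even times and another on odd times. Let $\hat f_t(x)$ be the prediction that would be made at time $t$ if $x_t$ were $x$. The function $\hat f_t$ depends only on the seed and on $x_0,\dots,x_{t-1}$. Let $j_t$ be the active mode at time $t$.

**Corollary 9.** *Under (6), $\ \mathbb E\sum_{t=1}^T\|\hat f_t(x_t)-f(x_t)\|^2\le T\delta_T$, where*
$$\delta_T=Ck^4d^{3/2}\,\frac{BS^3}{\sigma\Delta}\,T^{-\frac1{8k-8}}+\frac{R^2(1+2/\alpha)}T .$$
*Further, let $\epsilon\in(0,1)$ and $\rho=\epsilon\sigma/(2d+2k^2)$. Let $\hat A_t$ have columns $(\hat f_t(x_t+\rho\mathbf e_l)-\hat f_t(x_t))/\rho$, where the $\mathbf e_l$ are the coordinate vectors. If $\delta_T\le\epsilon^3\rho^2/(16d^2)$, then*
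$$\frac1T\sum_{t=1}^T\mathbb P\big(\|\hat A_t-A_{j_t}\|>\epsilon\big)\le\epsilon .$$

*Proof.* Jensen's inequality and induction in (6) give $\log\mathbb Ee^{\alpha\|x_t\|^2}\le(\log K_0)/(1-\vartheta)$. Since $1+s\le(1+2/\alpha)e^{\alpha s/2}$ for $s\ge0$, the expected loss from skipping round $t$ is at most
$$R^2\,\mathbb E\Big[(1+\|x_t\|^2)\,e^{\alpha(\|x_t\|^2+1-B^2)/2}\Big]\le\frac{R^2(1+2/\alpha)}T .$$
Applying Theorem 7 to each copy proves the first claim.

For the second, call $x$ *bad* at time $t$ if $\|\hat f_t(x)-f(x)\|>\epsilon\rho/(2\sqrt d)$. Averaged over $t$, the point $x_t$ is bad with probability at most $4d\delta_T/(\epsilon\rho)^2$. Given the seed and $x_0,\dots,x_{t-1}$, the laws of $x_t$ and $x_t+\rho\mathbf e_l$ are within total variation $\rho/\sigma$, by Pinsker's inequality. So one of the $d+1$ evaluation points is bad with average probability at most
$$\frac{8d^2\delta_T}{(\epsilon\rho)^2}+\frac{d\rho}\sigma\le\frac\epsilon2+\frac{d\rho}\sigma .$$

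If these points do not all lie in one region, then $x_t$ is within distance $\rho$ of a hyperplane $\langle w_{ij},\bar x\rangle=0$. This has probability at most $k^2\rho/\sigma$. The two bounds sum to $\epsilon$. Outside both events, every column of $\hat A_t-A_{j_t}$ has norm at most $\epsilon/\sqrt d$. ∎

The finite differences evaluate the learned predictor only. They require no further experiments on the system.

## 4. Lower Bounds for Statistical Query Algorithms

A statistical query (SQ) algorithm (Kearns, 1998) asks for the means of $Q$ adaptively chosen functions $\psi(x,y)\in[-1,1]$. Each answer may be wrong by up to $\tau$. The algorithm *learns to error $\epsilon$* if, for every valid way of answering, its output satisfies $\mathbb E_x(\hat f(x)-f(x))^2\le\epsilon$ with probability at least $1/2$. We use the orthogonality argument of Blum et al. (1994).

**Lemma 10.** *Under $P_0$, let $y$ be centered and independent of $x$, with $\mathbb E_0y^2\le2$. Let $P_1,\dots,P_N$ have densities $1+r_i$ with respect to $P_0$, where the $r_i$ are orthogonal in $L^2(P_0)$ and $\mathbb E_0r_i^2\le3$. Suppose that $f_i(x)=\mathbb E_i[y\mid x]$ satisfies $|f_i|\le1$ and $\mathbb E_if_i^2=v>0$. Then learning every $P_i$ to error $v/4$ requires*
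$$Q/\tau^2\ge N/6-8/v^2 .$$

*Proof.* Bessel's inequality gives $\sum_i(\mathbb E_i\psi-\mathbb E_0\psi)^2\le3\,\mathbb E_0\psi^2$. Fix the algorithm's coins and answer every query with $\mathbb E_0\psi$. These answers are valid for all but $3Q/\tau^2$ indices $i$.

Clip the output $\hat f$ to $[-1,1]$, which does not increase its error. If its error under $P_i$ is at most $v/4$, then Cauchy–Schwarz gives $\mathbb E_i[y\hat f]=\mathbb E_i[f_i\hat f]\ge v/2$. But $\mathbb E_0[y\hat f]=0$. By Bessel's inequality, this can hold for at most $24/v^2$ indices. Averaging over the coins gives $N/2\le3Q/\tau^2+24/v^2$. ∎

**Theorem 11.** *The following hold for i.i.d. covariates with $\|\bar x\|\le2\sqrt d$ and scalar outputs.*

*(i) For every $k\le d$ there is a family of $k$-mode instances with standard Gaussian noise that satisfy (A1)–(A3) with $R=2k$, $\Delta=1$ and $\sigma=1/(2\sqrt d)$. Learning this family to error $1/48$ requires $Q/\tau^2\ge\frac16\binom dk-C$.*

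*(ii) For every $L\ge1$ there is $c_L>0$ such that, for all large $d$, there is a family of 4-mode instances that satisfy (A1) and (A2) with $R=1$, $\Delta=1/2$ and $\sigma=c_L/\sqrt d$. Their noise is bounded and centered given $x$, and its law depends only on the mode. Learning this family to error $c_L$ requires $Q/\tau^2\ge c_Ld^{L+1}$.*

*Proof.* (i) We use a continuous analogue of sparse parity. Let $x$ be uniform on $[0,1]^d$. Every unit projection of $x$ has density at most $\sqrt d$, which gives (A2). For $J\subset\{1,\dots,d\}$ with $|J|=k$, let
$$f_J(x)=\operatorname{frac}\Big(\sum_{i\in J}x_i\Big)-\frac12 .$$
Almost everywhere on the cube, this function is affine on each of $k$ parallel slabs, with intercepts at least one apart. Extend the outer slabs to half-spaces.

Under $P_0$, let $y=U+e$, where $U$ is uniform on $[-\frac12,\frac12]$, $e\sim\mathcal N(0,1)$, and $x,U,e$ are independent. For $i\in J$, the value $f_J(x)$ has the law of $U$ given all coordinates other than $x_i$. Hence $\int_0^1r_J\,dx_i=0$. For $J\ne J'$, choosing $i\in J\setminus J'$ shows that $r_J$ and $r_{J'}$ are orthogonal.

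Let $\varphi$ be the standard normal density. By Jensen's inequality,
$$1+\mathbb E_0r_J^2\le\mathbb E_{x,U}\int\frac{\varphi(y-f_J(x))^2}{\varphi(y-U)}\,dy=\mathbb Ee^{(f_J(x)-U)^2}\le e .$$
Apply Lemma 10 with $v=1/12$.

(ii) For $b=(b^1,b^2)\in\{\pm1\}^{2r}$, let $F(b)=1$ if both blocks have positive sum, and $F(b)=-1$ otherwise. Minsky and Papert (1969) proved that, for some odd $r$ depending on $L$, the function $F$ is not the sign of any polynomial of degree at most $L$; see also Sherstov (2013). By linear programming duality, there is a nonzero function $\omega$ with $\omega F\ge0$ that is orthogonal to all such polynomials.

Define $g(b)=1$ if $F(b)=1$, $g(b)=-1$ if the first block has negative sum, and $g(b)=-\frac12$ otherwise. Scale $\omega$ so that $\mu=\omega/g$ takes values in $[0,1]$. For $s\in\{\pm1\}^{L+1}$, put $f(b,s)=g(b)\mathbf 1\{s=\mathbf 1\}$. With $y\in\{\pm1\}$, give $(b,s,y)$ the following density with respect to the uniform law:
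$$\Big(1+(\mu(b)-1)\prod_is_i\Big)\big(1+yf(b,s)\big)=1+(\mu(b)-1)\prod_is_i+y\,\omega(b)\mathbf 1\{s=\mathbf 1\}.\tag{7}$$
The left side lies in $[0,4]$ and shows that $\mathbb E[y\mid b,s]=f(b,s)$. The right side has mean one, and each of its nonconstant Fourier characters involves more than $L$ coordinates of $(b,s)$. Moreover, $v=\mathbb Ef^2$ is positive and depends only on $L$.

Place the $p=2r+L+1$ bits $(b,s)$ on a set $J$ of coordinates, and let the other $d-p$ bits be uniform. Obtain $x$ by adding independent uniform noise on $[-\frac1{2p},\frac1{2p}]$ to every bit. Then (A2) holds with $\sigma=1/(2p\sqrt d)$, and the bits can be read off from $x$.

The added noise changes each block sum by at most $\frac12$. So it does not affect the successive tests $\sum_is_i<L$, $\sum_ib^1_i<0$ and $\sum_ib_i^2<0$. Applied to $x$, these tests cut $\mathbb R^d$ into four convex regions, on which $f$ equals $0,-1,-\frac12$ and $1$.

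A greedy choice gives at least
$$\binom dp\Big/\Big[\binom p{L+1}\binom d{p-L-1}\Big]=\Omega_L(d^{L+1})$$
sets $J$ whose pairwise intersections have size at most $L$. Their densities (7) share no nonconstant character, so the $r_J$ are orthogonal. Since each density is at most 4, $\mathbb E_0r_J^2\le3$. Apply Lemma 10, with $P_0$ the law under which all bits and $y$ are uniform. ∎

**Remark 12.** Consider a regret bound $C_k\,d^aT^{1-\zeta}$ on the instances in (i). Averaging the predictors gives error $1/48$ once $T$ is of order $d^{a/\zeta}$. If this learner has an SQ implementation with $Q,1/\tau\le(dT)^b$, then letting $d\to\infty$ in (i) gives $k\le3b(1+a/\zeta)$. Thus $\zeta=O(1/k)$ whenever $a$ and $b$ do not depend on $k$.

In this sense the exponent of Theorem 7 is optimal up to the constant multiplying $k$. No efficient SQ algorithm can match the oracle-based bound $\mathrm{poly}\cdot T^{35/36}$ for all $k$. Part (ii) rules out polynomial SQ learning under conditionally centered noise alone. Diakonikolas et al. (2025) proved a related distribution-free lower bound for noisy multiclass linear classification.

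## 5. Conclusion and discussion

For a fixed number of modes, PWA systems with separated modes, directionally smooth covariates and state-independent noise can be learned in polynomial time without an oracle. The algorithm never assigns samples to modes. It only needs a low-degree comparison that the true output wins.

Our bounds hold in expectation, our predictor is not itself piecewise affine, and our lower bounds apply to SQ algorithms rather than to all algorithms. Three questions remain.

- *Can the gap be removed for discontinuous maps?* With three modes this already contains learning an intersection of two half-spaces with a margin.
- *What is the best exponent for generic systems?* We have no reason to think that $11/12$ is optimal.
- *Is Gaussian noise with mode-dependent covariance tractable?* It is covered by neither Theorem 7 nor Theorem 11.
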